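\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Range}{\operatorname{Range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}

\begin{document}

\title{On Irregular Stochastic Linear Quadratic Control:\\ A Short Proof of Sufficiency and a Corrected Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Xu stated a multi-layer criterion for stochastic linear quadratic (LQ) control with an irregular Riccati equation: once a layer is regular, the problem is solvable if and only if a terminal constraint on the state can be met. For bounded deterministic coefficients, and under their convexity and nondegeneracy conditions, we prove the ``if'' part with one linear substitution and one cost identity. The proof covers any number of layers and any symmetric terminal values. The ``only if'' part is false: we give a solvable problem with a regular layer in which no choice of terminal values makes the constraint attainable. We then prove a corrected converse for problems that are solvable at every initial pair. The Riccati solution must be allowed to jump, and the state must lie in the kernel of each jump. For such problems a terminal constraint alone suffices exactly when the value function is continuous in time before the terminal time.
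\end{abstract}

\begin{IEEEkeywords}
Indefinite LQ control; Irregular Riccati equation; Terminal constraint; Open-loop solvability.
\end{IEEEkeywords}

\section{Introduction}

We study the It\^o system
\begin{equation}\label{sys}
dx=(Ax+Bu)\,ds+(\bar Ax+\bar Bu)\,dw,\qquad x(t)=\xi,
\end{equation}
with state $x\in R^n$, control $u\in R^m$ and a scalar Brownian motion $w$, together with the cost
\begin{equation}\label{cost}
J(t,\xi;u)=E\int_t^T(x'Qx+u'Ru)\,ds+Ex'(T)Hx(T).
\end{equation}
The coefficients are deterministic, measurable and bounded on $[t_0,T]$. The weights $Q,R,H$ are symmetric and may be indefinite. A control is \emph{admissible} if it is progressively measurable for the augmented filtration $\mathcal F_s$ of $w$ and $E\int_t^T|u|^2ds<\infty$.

\medskip
\textbf{Problem (LQ):} Given $(t,\xi)\in[t_0,T)\times R^n$, find an admissible control that attains $V(t,\xi)=\inf_uJ(t,\xi;u)$.
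\medskip

We call the problem \emph{solvable} if this can be done at every initial pair. By homogeneity, solvability implies the following convexity condition.

\begin{assumption}\label{convex}
$J(t_0,0;u)\ge0$ for every admissible $u$.
\end{assumption}

For a symmetric matrix function $S$ that is differentiable almost everywhere, put
\[
\Lambda[S]=\dot S+A'S+SA+\bar A'S\bar A+Q,\qquad
\Gamma[S]=B'S+\bar B'S\bar A,\qquad
\Upsilon[S]=R+\bar B'S\bar B .
\]
The Riccati equation and its regularity condition are
\begin{align}
\Lambda[S]&=\Gamma[S]'\Upsilon[S]^\dag\Gamma[S],\label{ric}\\
\Range\Gamma[S]&\subseteq\Range\Upsilon[S].\label{reg}
\end{align}
The problem is \emph{irregular} when the solution $P$ of \eqref{ric} with $P(T)=H$ violates \eqref{reg}. The closest earlier work is the following.

\begin{itemize}
\item Ait Rami, Moore and Zhou \cite{AMZ} treated \eqref{ric}--\eqref{reg} by completing the square. Sun, Li and Yong \cite{SLY} showed that an irregular problem can be solvable and that $V$ can jump at $T$. Wang, Sun and Yong \cite{WSY} studied feedback representations for such problems.

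\item Zhang and Xu \cite{ZX17} constructed successive layers, each with its own Riccati solution $P_i$ and an arbitrary terminal value $P_i(T)$. Their main result is \cite[Theorem 6]{ZX17}, of which Theorems 3 and 5 there are the cases $k=1,2$. It asserts that, when layer $k$ is regular, the problem is solvable if and only if the free part of the control can achieve
\begin{equation}\label{term}
\sum_{i=1}^kP_i(T)\,x(T)=0 .
\end{equation}

\item In \cite{ZX21} the same authors interpreted $P_1(T)$ as a change of the terminal cost. For stochastic systems they showed that $P+P_1$ solves \eqref{ric} and proved sufficiency. That proof handles one layer, assumes additional algebraic identities, and goes through forward-backward stochastic differential equations (FBSDEs).

\item Matrices of bounded variation are classical in deterministic singular control \cite{JS,CA}. For random coefficients, and under a uniform lower bound on the value, F.~Zhang, Yang and Meng \cite{ZYM} showed that the value matrix solves a Riccati equation with an additional positive measure. That measure can be absolutely continuous, singular continuous or atomic.
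\end{itemize}

This paper has three results. Firstly, Theorem \ref{thm:suff} is the ``if'' part of \cite[Theorem 6]{ZX17}, for every $k$ and with its controller and costate formulas. We show that the layers add up to one regular solution of \eqref{ric}, which extends the observation of \cite{ZX21}. Optimality then follows by expanding the cost. No maximum principle, FBSDE theory or commutation rule for pseudoinverses is needed.

Secondly, the equivalence cannot be proved as printed, because its ``only if'' part is false. Example \ref{ex:arb} refutes it when the terminal values are fixed in advance. Example \ref{ex:jump} refutes it when they may be chosen.

Thirdly, Theorems \ref{thm:jump} and \ref{thm:term} give correct equivalences for solvability at all initial pairs. They are not needed for Theorem \ref{thm:suff}. The separate unsolvability test and steering formulas in \cite[Theorems 7 and 8]{ZX17} are not treated here.

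Section II contains two elementary lemmas, and Section III the verification argument. Section IV deals with the layers and Section V with the converse. Examples and conclusions follow in Sections VI and VII.

\emph{Notation.} $M'$ is the transpose of $M$ and $M^\dag$ its Moore--Penrose inverse. A pair $(x,u)$ of vectors is stacked as a column, and $\Delta S(s)=S(s)-S(s-)$. Time arguments are usually omitted. Relations involving derivatives or controls hold for almost every time, and relations between random variables hold almost surely.

\section{Definitions and Preliminaries}

\begin{definition}
A \emph{regular solution} is an absolutely continuous symmetric function $S$ on $[t_0,T]$ that satisfies \eqref{ric} and \eqref{reg}. Its terminal value is free.

A \emph{regular solution with jumps} is a right-continuous symmetric function $S$ that satisfies \eqref{ric}, \eqref{reg} and $S(T)=H$, and is the sum of an absolutely continuous function and absolutely summable jumps.
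\end{definition}

Resetting the terminal value of a regular solution to $H$ gives a regular solution with jumps, whose only possible jump is at $T$.

\begin{lemma}\label{lem:ker}
Let $\Lambda$ and $\Upsilon$ be symmetric. The conditions $\Lambda=\Gamma'\Upsilon^\dag\Gamma$ and $\Range\Gamma\subseteq\Range\Upsilon$ both hold if and only if for every $x$ there is a $v$ with
\[
\Lambda x+\Gamma'v=0,\qquad \Gamma x+\Upsilon v=0 .
\]
In that case the second equation implies the first, and its solutions are $v=-\Upsilon^\dag\Gamma x+(I-\Upsilon^\dag\Upsilon)z$ with $z$ arbitrary.
\end{lemma}

\emph{Proof.} The second equation is solvable for every $x$ exactly when the range condition holds, and its solutions then have the stated form. The range condition gives $\Gamma'=\Gamma'\Upsilon^\dag\Upsilon$. Hence each solution satisfies $\Lambda x+\Gamma'v=(\Lambda-\Gamma'\Upsilon^\dag\Gamma)x$. \hfill$\blacksquare$

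\medskip
The next lemma is the usual identity behind completion of squares. Write
\[
\zeta=(x,u),\qquad \cM[S]=\begin{bmatrix}\Lambda[S]&\Gamma[S]'\\ \Gamma[S]&\Upsilon[S]\end{bmatrix}.
\]

\begin{lemma}\label{lem:id}
Let $S$ be symmetric, right-continuous and of bounded variation, with Lebesgue decomposition $dS=\dot S\,ds+d\nu$. For an admissible control from $(t,\xi)$, set
\begin{equation}\label{g}
g(s)=E\int_t^s(x'Qx+u'Ru)\,dr+Ex'(s)S(s)x(s).
\end{equation}
Then, on $(t,T]$,
\begin{equation}\label{dg}
dg=E\big[\zeta'\cM[S]\zeta\big]\,ds+\tr\big(E[xx']\,d\nu\big).
\end{equation}
\end{lemma}

\emph{Proof.} Let $a=Ax+Bu$ and $\sigma=\bar Ax+\bar Bu$. By It\^o's formula, $E[xx']$ is absolutely continuous with derivative $E[ax'+xa'+\sigma\sigma']$. Apply the product rule to $\tr(S\,E[xx'])$. \hfill$\blacksquare$

\section{Optimal Control with a Regular Solution}

\begin{lemma}\label{lem:ver}
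Let Assumption \ref{convex} hold and let $S$ be a regular solution with jumps. Suppose that an admissible control from $(t,\xi)$ satisfies
\begin{equation}\label{opt}
\Gamma[S]x+\Upsilon[S]u=0,\qquad \Delta S(s)\,x(s)=0\quad\text{for all }s\in(t,T].
\end{equation}
Then it is optimal and $V(t,\xi)=\xi'S(t)\xi$.
\end{lemma}

\emph{Proof.} For every initial pair and every admissible control, Lemma \ref{lem:id} gives
\begin{equation}\label{J}
J(t,\xi;u)=\xi'S(t)\xi+E\int_t^T\zeta'\cM[S]\zeta\,ds+\sum_{t<s\le T}Ex'(s)\Delta S(s)x(s).
\end{equation}
Let $u$ satisfy \eqref{opt}, so that $\cM[S]\zeta=0$ by Lemma \ref{lem:ker}. The state of $u+v$ is $x$ plus the state of $v$ started at $0$. Expand \eqref{J} for $u+v$. Every term containing $\zeta$ or $x(s)$ vanishes, which leaves
\[
J(t,\xi;u+v)=\xi'S(t)\xi+J(t,0;v).
\]
The last term is nonnegative by Assumption \ref{convex}, applied to $v$ extended by zero to $[t_0,t)$. \hfill$\blacksquare$

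\section{Solution to Irregular LQ Control}

\subsection{The Layers}

We write the construction of \cite{ZX17} in block form. All $P_i$ are symmetric and absolutely continuous, and $P_0=P$. Layer $0$ consists of
\[
\bM_0=\begin{bmatrix}A\\ \bar A\end{bmatrix},\qquad
\bH_0=\begin{bmatrix}B\\ \bar B\end{bmatrix},\qquad
\bN_0=0,\qquad
\Lambda_0=\Lambda[P],\quad\Gamma_0=\Gamma[P],\quad\Upsilon_0=\Upsilon[P].
\]
Given layer $i$, let the columns of $G_i$ be a basis of $\ker\Upsilon_i$, chosen measurably in time, and put
\begin{equation}\label{elim}
\begin{bmatrix}A_i\\ \bar A_i\end{bmatrix}=\bM_i-\bH_i\Upsilon_i^\dag\Gamma_i,\quad
\begin{bmatrix}D_i&F_i\\ F_i'&\bar F_i\end{bmatrix}=\bN_i-\bH_i\Upsilon_i^\dag\bH_i',\quad
\begin{bmatrix}B_i\\ \bar B_i\end{bmatrix}=\bH_iG_i,\quad
C_i=G_i'\Gamma_i .
\end{equation}
The next layer is formed from a function $P_{i+1}$ that satisfies the nondegeneracy condition
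\begin{equation}\label{W}
W_{i+1}=I-P_{i+1}\bar F_i\quad\text{is invertible.}
\end{equation}
Abbreviate $Y=(W_{i+1}')^{-1}$, $L=P_{i+1}Y$ and $Z=\bar A_i+F_i'P_{i+1}$. Since $W_{i+1}P_{i+1}=P_{i+1}W_{i+1}'$, the matrix $L$ is symmetric. Also $Y=I+\bar F_iL$, so $Y\bar F_i$ is symmetric. Layer $i+1$ consists of
\begin{equation}\label{next}
\begin{gathered}
\bM_{i+1}=\begin{bmatrix}A_i+D_iP_{i+1}+F_iLZ\\ YZ\end{bmatrix},\quad
\bH_{i+1}=\begin{bmatrix}B_i+F_iL\bar B_i\\ Y\bar B_i\end{bmatrix},\quad
\bN_{i+1}=\begin{bmatrix}D_i+F_iLF_i'&F_iY'\\ YF_i'&Y\bar F_i\end{bmatrix},\\
\Lambda_{i+1}=\dot P_{i+1}+A_i'P_{i+1}+P_{i+1}A_i+P_{i+1}D_iP_{i+1}+Z'LZ,\\
\Gamma_{i+1}=C_i+B_i'P_{i+1}+\bar B_i'LZ,\qquad \Upsilon_{i+1}=\bar B_i'L\bar B_i .
\end{gathered}
\end{equation}
The Riccati equation of layer $i$ is
\begin{equation}\label{rici}
\Lambda_i=\Gamma_i'\Upsilon_i^\dag\Gamma_i .
\end{equation}
The layer is \emph{regular} if \eqref{rici} holds and $\Range\Gamma_i\subseteq\Range\Upsilon_i$. The controls of consecutive layers are linked by
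\begin{equation}\label{back}
u_i=-\Upsilon_i^\dag(\Gamma_ix+\bH_i'\lambda_i)+G_iu_{i+1},\qquad \lambda_i=(\Theta_i,\bar\Theta_i),\qquad u_0=u .
\end{equation}
When the construction stops at layer $k$ and $\sigma$ is the diffusion of $x$, one takes
\begin{equation}\label{theta}
\Theta_i=\sum_{j=i+1}^kP_j\,x,\qquad \bar\Theta_i=\sum_{j=i+1}^kP_j\,\sigma,\qquad 0\le i\le k .
\end{equation}
In \cite{ZX17}, $\bar\Theta_i$ is given by the equivalent recursion \eqref{thetabar} below.

\begin{remark}
Condition \eqref{W} adds no hypothesis to \cite{ZX17}. That paper writes $W_{i+1}^\dag$, but it imposes kernel conditions ahead of its theorems, namely (52) there and its analogues for later layers. These force $\bar F_iy=0$ whenever $W_{i+1}y=0$, and then $y=W_{i+1}y+P_{i+1}\bar F_iy=0$. Conversely, the kernel conditions are trivial when $W_{i+1}$ is invertible.
\end{remark}

\subsection{The Sum of the Layers}

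The following lemma is linear algebra at a fixed time.

\begin{lemma}\label{lem:sum}
Suppose that \eqref{W} and \eqref{rici} hold for $0\le i<k$, and let $S=P_0+\dots+P_k$. For any vectors $x,a,\sigma,f$, formulas \eqref{back}--\eqref{theta} map the solutions $u_k$ of
\begin{equation}\label{top}
(a,\sigma)=\bM_kx+\bH_ku_k,\qquad f=\Lambda_kx+\Gamma_k'u_k,\qquad 0=\Gamma_kx+\Upsilon_ku_k
\end{equation}
onto the solutions $u$ of
\begin{equation}\label{bottom}
(a,\sigma)=(Ax+Bu,\bar Ax+\bar Bu),\qquad f=\Lambda[S]x+\Gamma[S]'u,\qquad 0=\Gamma[S]x+\Upsilon[S]u .
\end{equation}
In particular, layer $k$ is regular if and only if $S$ is a regular solution.
\end{lemma}

\emph{Proof.} Define $\lambda_i$ by \eqref{theta}, put $f_i=f-\sum_{j=i+1}^k(\dot P_jx+P_ja)$, and consider the system
\begin{equation}\tag{$\mathrm E_i$}
(a,\sigma)=\bM_ix+\bN_i\lambda_i+\bH_iu_i,\qquad
f_i=\Lambda_ix+\Gamma_i'u_i+\bM_i'\lambda_i,\qquad
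0=\Gamma_ix+\Upsilon_iu_i+\bH_i'\lambda_i .
\end{equation}
System $(\mathrm E_k)$ is \eqref{top}. By the definitions of $\Lambda[S]$, $\Gamma[S]$ and $\Upsilon[S]$, system $(\mathrm E_0)$ is \eqref{bottom}. It remains to show that \eqref{back} turns $(\mathrm E_i)$ into $(\mathrm E_{i+1})$.

The last equation of $(\mathrm E_i)$ holds exactly when $G_i'(\Gamma_ix+\bH_i'\lambda_i)=0$ and $u_i$ has the form \eqref{back}. By \eqref{elim} and \eqref{rici}, $(\mathrm E_i)$ therefore becomes
\begin{equation}\label{four}
\begin{aligned}
a&=A_ix+D_i\Theta_i+F_i\bar\Theta_i+B_iu_{i+1},&\qquad f_i&=A_i'\Theta_i+\bar A_i'\bar\Theta_i+C_i'u_{i+1},\\
\sigma&=\bar A_ix+F_i'\Theta_i+\bar F_i\bar\Theta_i+\bar B_iu_{i+1},& 0&=C_ix+B_i'\Theta_i+\bar B_i'\bar\Theta_i .
\end{aligned}
\end{equation}
Given the equation for $a$, the equation for $f_i$ is equivalent to
\begin{equation}\label{fnext}
f_{i+1}=(\dot P_{i+1}+P_{i+1}A_i)x+(A_i'+P_{i+1}D_i)\Theta_i+Z'\bar\Theta_i+(C_i'+P_{i+1}B_i)u_{i+1}.
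\end{equation}
Now $\Theta_i=\Theta_{i+1}+P_{i+1}x$ and $\bar\Theta_i=\bar\Theta_{i+1}+P_{i+1}\sigma$. So the equation for $\sigma$ is equivalent to
\[
\sigma=Y(Zx+F_i'\Theta_{i+1}+\bar F_i\bar\Theta_{i+1}+\bar B_iu_{i+1}),
\]
which is the $\sigma$-row of $(\mathrm E_{i+1})$. It yields
\begin{equation}\label{thetabar}
\bar\Theta_i=Y'\bar\Theta_{i+1}+L(Zx+F_i'\Theta_{i+1}+\bar B_iu_{i+1}).
\end{equation}
Insert \eqref{thetabar} and $\Theta_i=\Theta_{i+1}+P_{i+1}x$ into the equation for $a$, into \eqref{fnext}, and into the last equation of \eqref{four}. The coefficients that appear are those listed in \eqref{next}, so we obtain the other three rows of $(\mathrm E_{i+1})$.

For the final assertion, take $f=0$ and apply Lemma \ref{lem:ker} to both \eqref{top} and \eqref{bottom}. \hfill$\blacksquare$

\subsection{The $k$th Layer}

\begin{theorem}\label{thm:suff}
Let Assumption \ref{convex} hold. Let $P_0,\dots,P_k$ solve \eqref{rici}, with $W_1,\dots,W_k$ invertible and arbitrary symmetric terminal values $P_1(T),\dots,P_k(T)$. Suppose that $\Range\Gamma_k\subseteq\Range\Upsilon_k$. Let $z_k$ and $x$ satisfy
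\begin{equation}\label{closed}
\begin{gathered}
dx=a\,ds+\sigma\,dw,\qquad x(t)=\xi,\qquad (a,\sigma)=\bM_kx+\bH_ku_k,\\
u_k=-\Upsilon_k^\dag\Gamma_kx+(I-\Upsilon_k^\dag\Upsilon_k)z_k ,
\end{gathered}
\end{equation}
and let the control $u$ given by \eqref{back}--\eqref{theta} be admissible.

If the terminal constraint \eqref{term} holds, then $u$ is optimal at $(t,\xi)$ and $x$ is its state. Moreover, with $S=P_0+\dots+P_k$, the optimal cost is $\xi'S(t)\xi$ and the costate is $(p,q)=(Sx,S\sigma)$. That is,
\begin{equation}\label{adj}
dp=-(A'p+\bar A'q+Qx)\,ds+q\,dw,\qquad p(T)=Hx(T),\qquad Ru+B'p+\bar B'q=0 .
\end{equation}
\end{theorem}

\emph{Proof.} By Lemma \ref{lem:ker}, $u_k$ solves \eqref{top} with $f=0$. By Lemma \ref{lem:sum}, $S$ is a regular solution and $u$ solves \eqref{bottom} with $f=0$. Thus $x$ is the state of $u$ and $\cM[S]\zeta=0$. Condition \eqref{term} says $(H-S(T))x(T)=0$, so Lemma \ref{lem:ver} gives optimality and the cost.

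The two rows of $\cM[S]\zeta=0$ read $\dot Sx+Sa=-(A'p+\bar A'q+Qx)$ and $Ru+B'p+\bar B'q=0$. Together with \eqref{term}, these give \eqref{adj}. \hfill$\blacksquare$

\section{Necessary and Sufficient Conditions}

The converse of Theorem \ref{thm:suff} fails, as Section VI shows. Lemma \ref{lem:ver} does have a converse.

\begin{theorem}\label{thm:jump}
Under Assumption \ref{convex}, Problem (LQ) is solvable at every initial pair if and only if there is a regular solution with jumps $S$ such that, from every initial pair, some admissible control satisfies \eqref{opt}. In that case $S$ is determined by $V(t,\xi)=\xi'S(t)\xi$, and \eqref{opt} describes all optimal controls.
\end{theorem}

Steps 1--3 below are an elementary counterpart, for deterministic coefficients, of the dynamic programming argument in \cite{ZYM}. The local inversion of the mean optimal flow in Step 4 is an idea from \cite{WSY}. No result of either paper is assumed.

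\medskip
\emph{Proof.} ``Sufficiency'' and the formula for $V$ are Lemma \ref{lem:ver}.

``Necessity''. \emph{Step 1: dynamic programming.} Fix $t<T$. A control on $[t,T]$ is a function of the path of $w$ up to $t$ and of the later increments, and these are independent. By Fubini's theorem, its cost is the average of the costs obtained by freezing the path up to $t$. Hence each basis vector of $R^n$ has an optimal control that depends on the later increments only. Let these controls be the columns of $U$, and let their states be the columns of $\Phi$, so that $\Phi(t)=I$.

By convexity, $u$ is optimal at $(t,\xi)$ exactly when the derivative of $J(t,\xi;\cdot)$ vanishes at $u$. This condition is linear in $(\xi,u)$. So $U\xi$ is optimal for every $\xi$, and $V(t,\xi)=\xi'\Pi(t)\xi$ for a symmetric matrix $\Pi(t)$. If $\xi$ is square integrable and $\mathcal F_t$-measurable, then $U\xi$ is admissible by independence. Freezing shows that it attains the least cost, which is $E\xi'\Pi(t)\xi$.

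Put $\Pi(T)=H$ and form $g$ in \eqref{g} with $S=\Pi$. By the preceding paragraph, $g(s)$ is the least cost among controls that agree with $u$ up to time $s$. Therefore $g$ is nondecreasing, and it is constant when $u$ is optimal.

\emph{Step 2: bounded variation.} The zero control gives $\Pi\le\kappa I$ for a constant $\kappa$. Let $\Psi$ be the uncontrolled state matrix with $\Psi(t_0)=I$. Summing $g(t_0)\le g(s)$ over its columns bounds $\tr(\Pi\,E[\Psi\Psi'])$ from below, uniformly in $s$. Since $E\Psi$ is the fundamental matrix of $A$, we have $E[\Psi\Psi']\ge E\Psi\,E\Psi'\ge\delta I$ for some $\delta>0$. Thus
\[
0\le\delta\tr(\kappa I-\Pi)\le\tr\big((\kappa I-\Pi)E[\Psi\Psi']\big)\le\text{const},
\]
and $\Pi$ is bounded.

The uncontrolled state from $(t,\xi)$ satisfies $E[x(s)x'(s)]=\xi\xi'+O((s-t)|\xi|^2)$. So $g(t)\le g(s)$ gives $\Pi(t)\le\Pi(s)+\kappa(s-t)I$ for $t\le s$, after enlarging $\kappa$. Hence $\Pi(s)+\kappa sI$ is nondecreasing. Letting $s\downarrow t$ in $g(s)=g(t)$ along an optimal control gives $\Pi(t+)=\Pi(t)$. Lemma \ref{lem:id} therefore applies to $\Pi$, with a singular part $\nu\ge0$.

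\emph{Step 3: positivity.} Since $dg\ge0$, its density $E[\zeta'\cM[\Pi]\zeta]$ is nonnegative almost everywhere. Apply this to the countably many constant controls $v$ from $(t,\xi)$ with $t,\xi,v$ rational. Fix $s$ outside the resulting null set and let $t\uparrow s$. Then $\zeta(s)\to(\xi,v)$ in mean square, so $\cM[\Pi](s)\ge0$.

Both terms of \eqref{dg} are now nonnegative. For an optimal control $dg=0$, and hence
\begin{equation}\label{zero}
\cM[\Pi]\zeta=0,\qquad \tr\big(E[xx']\,d\nu\big)=0\qquad\text{on }(t,T].
\end{equation}
As $\Delta\Pi(s)=\nu(\{s\})\ge0$, every optimal control satisfies \eqref{opt} with $S=\Pi$.

\emph{Step 4: the Riccati equation and the jumps.} For each $t<T$, the matrix $E\Phi$ from Step 1 is continuous and equals $I$ at $t$. It is therefore invertible on an interval $O_t=(t,t+\varepsilon_t)\subseteq(t,T)$. Applying \eqref{zero} to the columns of $U$ gives
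\[
\cM[\Pi]\begin{bmatrix}E\Phi\\ EU\end{bmatrix}=0,\qquad \tr\big(E[\Phi\Phi']\,d\nu\big)=0 .
\]
On $O_t$, the first identity and Lemma \ref{lem:ker} give \eqref{ric} and \eqref{reg}. The second gives $\nu=0$ there, because $E[\Phi\Phi']\ge E\Phi\,E\Phi'>0$.

The union $O$ of all the $O_t$ is a union of countably many of them, so both conclusions hold on $O$. Distinct points $t\in[t_0,T)\setminus O$ have disjoint intervals $O_t$, so there are only countably many such points. Thus \eqref{ric} and \eqref{reg} hold almost everywhere and $\nu$ is purely atomic. This makes $\Pi$ a regular solution with jumps. \hfill$\blacksquare$

\medskip
The terminal constraint of \cite{ZX17} is the case with no jump before $T$.

\begin{theorem}\label{thm:term}
Under Assumption \ref{convex}, the following are equivalent.
\begin{enumerate}
\item Problem (LQ) is solvable at every initial pair, and $V(\cdot,\xi)$ is continuous on $[t_0,T)$ for every $\xi$.
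\item There is a regular solution $S$ such that, from every initial pair, some admissible control
\[
u=-\Upsilon[S]^\dag\Gamma[S]x+(I-\Upsilon[S]^\dag\Upsilon[S])z
\]
achieves $(S(T)-H)x(T)=0$.
\end{enumerate}
The solution in 2) is unique: it equals the value matrix $\Pi$ on $[t_0,T)$.
\end{theorem}

\emph{Proof.} Under 2), Lemma \ref{lem:ver} gives solvability and $V(t,\xi)=\xi'S(t)\xi$ for $t<T$. This proves 1) and uniqueness. Under 1), the solution $\Pi$ of Theorem \ref{thm:jump} can jump only at $T$. Take $S=\Pi$ on $[t_0,T)$ and $S(T)=\Pi(T-)$. By Lemma \ref{lem:ker}, \eqref{opt} is then the condition in 2). \hfill$\blacksquare$

\begin{remark}
If \eqref{term} is to be attainable from every initial pair, the terminal values must satisfy $\sum_{i=1}^kP_i(T)=\Pi(T-)-H$. Conversely, suppose that 1) holds, that $P$ exists, and that $I-(S-P)\bar F_0$ is invertible. By Lemma \ref{lem:sum}, the choice $P_1=S-P$ makes the first layer regular, and \eqref{term} is attainable with $k=1$.
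\end{remark}

\section{Examples}

The first two examples use the following problem on $[0,2]$, with $b$ continuous and not identically zero:
\begin{equation}\label{exsys}
dx_1=b(s)u\,ds+c(s)x_2\,dw,\qquad dx_2=0,\qquad J=Ex_1(2)^2 .
\end{equation}
Assumption \ref{convex} holds because $J\ge0$. Since $R=0$ and $\bar B=0$, all $\Upsilon_i$ and $\bar F_i$ vanish, so all $W_i$ equal $I$.

Equation \eqref{ric} reads $\dot S_{11}=\dot S_{12}=0$ and $\dot S_{22}=-c^2S_{11}$. Condition \eqref{reg} reads $bS_{11}=bS_{12}=0$. The problem is irregular because $P_{11}=1$. The regular solutions are exactly the constants $S=\diag(0,\gamma)$.

By Lemma \ref{lem:sum}, every $\gamma$ gives a regular first layer $P_1=S-P$. Conversely, whenever a layer $k$ is regular, $P_0+\dots+P_k$ is one of these constants. So \eqref{term} always takes the form
\begin{equation}\label{exterm}
x_1(2)=0,\qquad \gamma x_2(2)=0 .
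\end{equation}

\begin{example}[The terminal values cannot be arbitrary]\label{ex:arb}
Let $b=1$ and $c=0$. A constant control steers $x_1$ to zero, so the problem is solvable. But \eqref{exterm} is impossible when $\gamma\ne0$ and $\xi_2\ne0$.
\end{example}

\begin{example}[No terminal values work]\label{ex:jump}
Let $b(s)=\max(1-s,0)$ and $c(s)=\max(s-1,0)$. For $t\ge1$ the control has no effect, so every control is optimal. For $t<1$,
\[
J(t,\xi;u)=Ex_1(1)^2+\xi_2^2/3,
\]
and the constant control $u=-\xi_1/\int_t^1b\,ds$ is optimal. The problem is therefore solvable at every initial pair.

Yet $Ex_1(2)^2\ge\xi_2^2/3$ for every control started at $t<1$. When $\xi_2\ne0$, the constraint \eqref{exterm} fails for every $k$, every choice of terminal values that makes layer $k$ regular, and every $z_k$.

The value matrix is $\Pi(t)=\diag\big(\mathbf 1_{\{t\ge1\}},\int_t^2c^2ds\big)$. It jumps at time $1$, and Theorem \ref{thm:jump} gives the correct constraint $x_1(1)=0$.

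The same argument works for smooth $b,c$ with the same signs. Adjoining a state $dx_3=u_2\,ds$ with cost $Ex_3(2)^2$ makes $P$ irregular at every time and leaves the conclusion unchanged.
\end{example}

\begin{example}
The example of \cite{SLY}, also used in \cite{ZX17}, is $dx=(u_1+u_2)\,ds+(u_1-u_2)\,dw$ with $J=Ex(1)^2$. Here $S=0$ is a regular solution. The control $u_1=u_2=-\xi/(2(1-t))$ achieves $x(1)=0$, so Theorem \ref{thm:term} applies.

In the notation of the layers, $P=1$, $P_1=-1$ and $\bar F_0=-1$, so that $W_1=0$. This example thus violates \eqref{W}. Working directly with $S$ avoids that restriction.
\end{example}

\section{Conclusions}

A regular layer in the construction of Zhang and Xu amounts to a regular solution of the original Riccati equation with another terminal value. Under convexity, the sufficiency of their terminal constraint follows from one expansion of the cost. The constraint is not necessary in general. For problems with bounded deterministic coefficients that are solvable at every initial pair, it must be replaced by one constraint at each jump of the value matrix.

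\end{document}
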